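# Robust Learning with Unknown Perturbation Sets Below the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit robust PAC learning when the perturbation set can be probed only through a perfect attack oracle. Known general upper bounds on the number of oracle calls are at least linear in the Littlestone dimension $L$. We introduce the *web dimension* $w$, which satisfies $\log_2L<w\le L$ and can be as small as $O(\log L)$. In the realizable setting, we give a learner with optimal sample complexity whose oracle complexity has $\min\{L,(w+1)^{O(d^2)}\}$ in place of $L$, where $d$ is the VC dimension. Every learner that always fits its training sample needs $w$ calls. So for each class of bounded VC dimension, our bound is optimal among such learners up to a polynomial. For unrestricted learners, we prove a lower bound of $\log_2L-2$ for every class, and show that this order is attained.

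## 1 Introduction

A perturbation set $\mathcal U:\mathcal X\to2^{\mathcal X}$ lists the corruptions that an adversary may apply to each test input. The robust risk of a predictor $f:\mathcal X\to\{\pm1\}$ under a distribution $\mathcal D$ is
$$\mathrm R_{\mathcal U}(f;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal U(x):f(z)\ne y\big].$$

Montasser, Hanneke and Srebro (2021) studied how to make this risk small when $\mathcal U$ is hidden behind an oracle that attacks any submitted predictor. Let a class $\mathcal H$ have VC dimension $d$, dual VC dimension $d^*$ and Littlestone dimension $L$. Their main theorem (Theorem 2 there) learns $\mathcal H$ to constant accuracy from $\tilde O(d\,d^{*2})$ examples and $2^{\tilde O(d^2d^{*2})}L$ oracle calls. Montasser (2026) reduced the number of calls to $\mathrm{poly}(d,d^*)\,L$.

The factor $L$ is necessary for thresholds. For a general class, however, the lower bound of the 2021 paper is only $\Omega(\log\log L)$, and its authors left the following question open.

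> **Main Question:** Does every class need $\Omega(L)$ attacks? If not, which parameter should replace $L$, and can a learner exploit it while using only $O(d)$ examples?

**A dimension for attack oracles.** The answer to the first part is no. We define the web dimension $w$ by a small change to the recursive definition of a Littlestone tree. It never exceeds $L$, and it equals $\lfloor\log_2L\rfloor+1$ for some classes with $d=1$.

**Optimal samples with few calls.** Our main result, Theorem 3, replaces $L$ by $\min\{L,(w+1)^{O(d^2)}\}$ and uses the optimal $O((d+\log(1/\delta))/\varepsilon)$ examples. For fixed $d$, this can lower the number of calls from linear to polylogarithmic in $L$.

**Lower bounds for every class.** A learner is *interpolating* if it always fits its training sample robustly. For every class, such a learner needs $w$ calls, however many examples it receives. An arbitrary randomized learner needs $\log_2L-2$ calls.

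| | Examples | Oracle calls | Source |
|---|---|---|---|
| Upper bounds | $O(L)$ | $O(L^2)$ | Montasser et al. (2021), Theorem 1 |
| | $\tilde O(d\,d^{*2})$ | $2^{\tilde O(d^2d^{*2})}L$ | Montasser et al. (2021), Theorem 2 |
| | $\mathrm{poly}(d,d^*)$ | $\mathrm{poly}(d,d^*)\,L$ | Montasser (2026) |
| | $O(w)$ | $O(w^2)$ | Theorem 2 |
| | $O(d)$ | $\tilde O(d\,d^{*2})\cdot\min\{L,(w+1)^{O(d^2)}\}$ | **Theorem 3** |
| Lower bounds | any | $\Omega(\log\log L)$ | Montasser et al. (2021), Corollary 6 |
| | any | $w$, for interpolating learners | Theorem 5 |
| | any | $\log_2L-2$ | Theorem 6 |

*Table 1: The realizable setting with constant $\varepsilon,\delta$. Every row holds for every class.*

**Related Work.** Montasser (2026) and Hanneke and Shaeiri (2026) obtained the optimal sample complexity for a known $\mathcal U$ by bagging robust empirical risk minimizers. The statistical part of our proof adapts their arguments. We use binomial bagging and its Rademacher analysis from Hanneke and Shaeiri, the prefix averaging of Aden-Ali et al. (2023), and the sampling of random prefixes from Montasser. We also follow Montasser et al. (2021) in using boosting to control the dependence on $\varepsilon$. Our contribution lies in how the oracle is queried.

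Hanneke, Livni and Moran (2021) showed that online learning with votes over $\mathcal H$ costs $O(L)$ mistakes. Splitting into cases along an unrealizable set of examples appears in their work and in Chase and Freitag (2020). Those results concern equivalence queries, for which $L$ is a lower bound. The general dimension of Balcázar, Castro and Guijarro (2001) determines query complexity up to a factor logarithmic in the size of the class. That factor is at least $L$, so it is too coarse for our question.

## 2 Preliminaries

Let $\mathcal E=\mathcal X\times\{\pm1\}$. For $e=(z,y)$, write $\bar e=(z,-y)$. We identify a predictor with its graph, so $e\in h$ means $h(z)=y$. For $V\subseteq\mathcal H$, let $V_e=\{h\in V:e\in h\}$, and let $V|_G$ be the set of restrictions of members of $V$ to $G\subseteq\mathcal X$.

A subset of $\mathcal E$ is *realizable* if it is contained in some $h\in\mathcal H$. It is *$r$-realizable* if all its subsets of size at most $r$ are realizable.

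A *Littlestone tree* for $V$ is a complete binary tree with a point $z$ at each internal node. The two outgoing edges carry $(z,+1)$ and $(z,-1)$, and the examples along each root-to-leaf path lie in some $h\in V$. The largest depth of such a tree for $\mathcal H$ is $L$. The *threshold dimension* is the largest $k$ for which there are points $z_1,\dots,z_k$ and $h_1,\dots,h_k\in\mathcal H$ with $h_i(z_j)=+1$ exactly when $j\le i$.

We assume $d,d^*\ge1$ and $L<\infty$, and make the usual measurability assumptions. Recall that $d^*<2^{d+1}$ (Assouad, 1983).

**Definition 1 (Perfect attack oracle; Montasser et al., 2021).** On input $(f,(x,y))$, the oracle returns some $z\in\mathcal U(x)$ with $f(z)\ne y$, or reports that there is none. Its answer is a fixed function of its input.

A learner *robustly learns* $\mathcal H$ with $m$ examples and $T$ calls if the following holds for every $\mathcal U$, every oracle for $\mathcal U$, and every $\mathcal D$ with $\inf_{h\in\mathcal H}\mathrm R_{\mathcal U}(h;\mathcal D)=0$. Given $S\sim\mathcal D^m$, it never makes more than $T$ calls, and with probability at least $1-\delta$ its output has robust risk at most $\varepsilon$.

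For a sample $S$, let $P_S=\{(z,y):(x,y)\in S,\ z\in\mathcal U(x)\}$. The assumption on $\mathcal D$ makes $P_S$ realizable almost surely, and we consider only such samples.

**Definition 2 (Interpolating learner).** A learner with $m\ge2$ is interpolating if its output contains $P_S$ for every such sample, every oracle and every outcome of its coins.

For example, the learner CycleRobust of Montasser et al. (2021) is interpolating.

**Set queries.** A *set query* to a hidden set $P\subseteq\mathcal E$ is a set $A\subseteq\mathcal E$. The reply is an element of $A\cap P$, or $\bot$ if $A\cap P=\emptyset$.

A set query to $P_S$ costs at most $|S|$ oracle calls. Scan $S$ in order. At $(x,y)$, submit the predictor that outputs $-y$ exactly on $\{z:(z,y)\in A\}$. Stop at the first successful attack.

## 3 Class-by-Class Bounds for a Perfect Attack Oracle

**Summary of Results.** Section 3.1 defines the web dimension and compares it with known parameters. Section 3.2 gives a simple learner and then the main theorem. Section 3.3 gives the lower bounds. Proofs are in the appendices.

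### 3.1 The web dimension

**Definition 3 (Webs).** Let $V\subseteq\mathcal H$.

- A *$1$-web for $V$* is a pair $\{e,\bar e\}$ with $V_e\neq\emptyset$ and $V_{\bar e}\ne\emptyset$.
- A *$(k+1)$-web for $V$* is a set $W\cup\bigcup_{e\in W}W_e$, where $W$ is a $k$-web for $V$ and each $W_e$ is a $k$-web for $V_e$.

The *web dimension* $w$ is the largest $k$ such that $\mathcal H$ has a $k$-web.

If the second clause only required $W$ to be a $1$-web, this would define the Littlestone dimension. The stronger requirement reflects the extra power of an attack oracle: a learner can exclude uninformative perturbations from a query, and so skip many levels of a Littlestone tree.

**Proposition 1.** Every class satisfies $\lfloor\log_2L\rfloor+1\le w\le L$. Moreover, for every $n\ge2$:

1. There is a class with $d=1$, $L=n$, threshold dimension $n$, and $w=\lfloor\log_2n\rfloor+1$. For fixed $\varepsilon,\delta$, it is robustly learnable with $O(\log n)$ calls.
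2. There is a class with $d\le2$ for which $L$, the threshold dimension and $w$ are all $\Theta(n)$.

Thus the three classical dimensions together do not determine $w$, even up to a polynomial. Appendix A contains the proof.

### 3.2 Algorithms and guarantees

For $V\subseteq\mathcal H$ and $Z\subseteq\mathcal E$, let $\mathrm{rk}(V,Z)$ be the largest $k$ such that $Z$ contains a $k$-web for $V$. If there is none, the rank is $0$ when $V\ne\emptyset$ and $-1$ when $V=\emptyset$. Our first procedure is an analogue of the Standard Optimal Algorithm of Littlestone (1988).

> **Algorithm 1: Separate.** Start with $V=\mathcal H$ and $Z=\mathcal E$, and repeat:
>
> 1. Let $k=\mathrm{rk}(V,Z)$, and make the set query $A=\{e\in Z:\mathrm{rk}(V_e,Z)<k\}$.
> 2. If the reply is an example $e$, replace $V$ by $V_e$.
> 3. If the reply is $\bot$, replace $Z$ by $Z\setminus A$. If also $k=0$, halt and output the predictor $g$ with $g(z)=+1$ exactly when $(z,+1)\in Z$.

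**Theorem 2.** Running Separate on $P_S$ is an interpolating learner. It robustly learns $\mathcal H$ with:

1. Sample complexity $m=O\big((w+\log(1/\delta))/\varepsilon\big)$.
2. Oracle complexity $T\le m(w+1)$.

The proof is in Appendix B. This sample size can be far larger than $d$. Our main theorem removes that dependence.

**Theorem 3 (Main).** There is a universal constant $C$ such that the following holds. Let
$$Q=\min\big\{L,\ (w+1)^{Cd^2}\big\}.$$
Then $\mathcal H$ is robustly learnable with:

1. Sample complexity $m=O\big((d+\log(1/\delta))/\varepsilon\big)$.
2. Oracle complexity $T=O\big((d^*+\log(1/\delta))\,(m+d\,d^*Q)\log m\big)$.

With $m(w+2)$ further calls, the learner can be made interpolating.

The difficulty is that the output of Separate may depend on $w\gg d$ examples, and need not resemble any member of $\mathcal H$. To generalize from $O(d)$ examples, we instead fit a large-margin vote over $\mathcal H$. By a minimax argument, it suffices to enclose $P_S$ in a known $O(d)$-realizable set. The next lemma does this and is the core of the paper.

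**Lemma 4.** Let $r\ge\max\{d,3\}$. There is a deterministic procedure that, for any realizable hidden set $P$, makes at most $2(w+1)^{10dr}$ set queries and outputs an $r$-realizable set $Z\supseteq P$.

Here is the idea. Separate eliminates one member of every pair $\{e,\bar e\}$. We nest $r$ copies of it like the digits of a counter. For any tuple $(e_1,\dots,e_r)$ that survives, there is then a moment when the $i$-th copy is asking about $\bar e_i$, for all $i$ at once.

If the tuple is unrealizable, the target contains some $\bar e_i$, and we could feed that example to copy $i$ ourselves. We do not know which $i$ to use, so we follow every labeling of the points involved. To keep the number of labelings small, we use only tuples that serve many labelings at once.

The price is a weaker conclusion: either no unrealizable tuple survives, or the number of labelings consistent with the oracle's replies falls by a large factor. By Sauer's lemma, the second outcome cannot persist through $O(d)$ levels of recursion. Appendix C proves the lemma, and Appendix D deduces Theorem 3.

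### 3.3 Lower bounds on oracle complexity

Both bounds use the uniform distribution $\mathcal D$ on two examples $(x_+,+1)$ and $(x_-,-1)$. They hold even if the learner knows $\mathcal D$. The proofs are in Appendix E.

**Theorem 5.** For every class, every interpolating learner has oracle complexity at least $w$.

**Theorem 6.** For every class, and all $\varepsilon<1/2$ and $\delta\le1/2$, every randomized learner has oracle complexity at least $\log_2L-2$.

By Proposition 1, no lower bound of larger order in $L$ holds for all classes. Theorems 2, 3 and 5 give the following characterization.

**Corollary 7.** Fix $\varepsilon$ and $\delta$. For every class, the least oracle complexity of an interpolating learner lies between $w$ and $O(w^2)$. If the learner is limited to $O(d)$ examples, it lies between $w$ and $O\big((w+1)^{O(d^2)}\big)$.

### 3.4 Gaps and open questions

Corollary 7 concerns interpolating learners only. The adversary in Theorem 5 adapts to the learner's coins, and we do not expect $w$ to be a lower bound for learners that occasionally fail to fit their sample. For those learners we determine the range of possible oracle complexities in terms of $L$, but we do not characterize each class.

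We also do not know whether the exponent in $Q$ must grow with $d$. Finally, all our results are for the realizable setting.

## 4 Discussion

The Littlestone dimension determines whether a class can be learned from a perfect attack oracle, but it can overstate the cost exponentially. The savings come from submitting predictors designed to extract informative attacks, rather than predictors that the learner believes to be accurate.

Like the main algorithm of Montasser et al. (2021), ours therefore needs an oracle that accepts predictors outside $\mathcal H$, and it is not computationally efficient. It would be interesting to know how much of the saving remains when the submitted predictors must be simple.

## A Proof of Proposition 1

We use two consequences of Definition 3 throughout. A $(k+1)$-web for $V$ contains a $k$-web for $V$. A web for $V$ is also a web for any larger class.

**General bounds.** We show by induction that a $k$-web for $V$ gives a Littlestone tree of depth $k$. This is clear for $k=1$. In a $(k+1)$-web, $W$ contains a pair $\{e,\bar e\}$, and both $V_e$ and $V_{\bar e}$ have $k$-webs. Joining their trees gives depth $k+1$. Hence $w\le L$.

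Conversely, the examples on a Littlestone tree of depth $2^{k-1}$ for $V$ contain a $k$-web. This is again clear for $k=1$. In a tree of depth $2^k$, the top half contains a $k$-web $W$ by induction. For $e\in W$, follow a path through an edge carrying $e$ down to depth $2^{k-1}$. The subtree there is a Littlestone tree for $V_e$, so it contains a $k$-web $W_e$. Hence $w\ge\lfloor\log_2L\rfloor+1$.

**The first class.** Let $\mathcal X$ consist of the binary strings of lengths $1,\dots,n$. For $s\in\{0,1\}^n$, let $h_s$ be positive exactly on the prefixes of $s$.

Two incomparable strings cannot both be positive, and a positive string has only positive prefixes. So $d=1$. There are $2^n$ hypotheses, and placing the point $u1$ at node $u$ gives a Littlestone tree of depth $n$. So $L=n$. Each hypothesis has only $n$ positive points, and the points $0^j$ witness $n$ thresholds. So the threshold dimension is $n$.

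Given a realizable $P$, let $j^*\in\{0,\dots,n\}$ be the length of its longest positive string, with $j^*=0$ if there is none. Binary search with the queries $\{(z,+1):|z|\ge j\}$ finds $j^*$ in $\lfloor\log_2n\rfloor+1$ queries. If $j^*\ge1$, the search includes the query $j=j^*$, which returns that string. The predictor that is positive exactly on its prefixes contains $P$. Lemma 13 below therefore gives $w\le\lfloor\log_2n\rfloor+1$.

Run this search on $P_S$. Almost surely, the output errs on a fresh example only if that example has a longer positive perturbation than all those in $S$. Its risk thus exceeds $\varepsilon$ with probability at most $(1-\varepsilon)^m$. For fixed $\varepsilon,\delta$, constant $m$ and $O(\log n)$ calls suffice.

**The second class.** Let $\mathcal X=\{0,1\}^n$. For $s\in\{0,1\}^n$, let $h_s(z)=+1$ exactly when the longest common prefix of $s$ and $z$ has even length. There are at most $2^n$ hypotheses, so $L\le n$.

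Among three distinct points, some two share a longer prefix with each other than with the third. If $h_s$ labels these two differently, then $s$ extends their common prefix, which fixes the label of the third. So $d\le2$.

Let $\mathcal H^u=\{h_s:s\text{ extends }u\}$. We claim that if $n-|u|\ge2k-1$, then $\mathcal H^u$ has a $k$-web on points extending $u$. For $k=1$, take any such point $z$, and compare $s=z$ with the string differing from $z$ in the last bit. For the inductive step, take a $k$-web $W$ for $\mathcal H^{u00}$ on points extending $u00$. On those points, all of $\mathcal H^{u1}$ gives one label and all of $\mathcal H^{u01}$ gives the other. For each $e\in W$, one of these two classes is therefore contained in $(\mathcal H^u)_e$, and it supplies $W_e$. Hence $w\ge\lceil n/2\rceil$.

For $i,j\le\lfloor n/2\rfloor$, points beginning with $0^{2j-2}1$ and hypotheses beginning with $0^{2i-1}1$ form thresholds. Conversely, suppose $k\ge3$ thresholds use only strings extending $u$.

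- If $|u|$ is odd, each positive hypothesis–point pair agrees in the next bit. These pairs connect all the strings.
- If $|u|$ is even, each negative pair agrees in the next bit. These pairs connect all the strings with indices $2,\dots,k-1$.

So we can descend to a leaf while losing at most two thresholds at each even depth. The threshold dimension is therefore at most $n+2$. ∎

## B Lemma and Proof of Theorem 2

The next lemma does not require the $\bot$ replies to be truthful. Appendix C relies on this.

**Lemma 8.** Suppose each query of Separate receives either one of its elements or $\bot$, and all examples received lie in a single $h\in\mathcal H$. Then Separate halts after at most $w+1$ replies. For every $e\in\mathcal E$, either $e$ or $\bar e$ belongs to a query that received $\bot$.

**Proof.** The rank starts at $w$, and it stays nonnegative because $h\in V$. Receiving an example lowers the rank, by the definition of $A$.

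Suppose $\bot$ is received at rank $k\ge1$. If $Z\setminus A$ contained a $k$-web $W$ for $V$, then every $e\in W$ would satisfy $\mathrm{rk}(V_e,Z)\ge k$. Then $Z$ would contain a $(k+1)$-web for $V$, a contradiction. So every reply that does not cause halting lowers the rank.

At the halting step the rank is $0$, and $A$ consists of the $e\in Z$ with $V_e=\emptyset$. A pair $\{e,\bar e\}\subseteq Z\setminus A$ would be a $1$-web, so none exists. The final $Z$ is the complement of the union of the queries that received $\bot$, which proves the last claim. ∎

**Proof of Theorem 2.** Lemma 8 bounds the number of calls. The final $Z$ contains $P_S$ and no pair $\{e,\bar e\}$, so $g\supseteq P_S$.

For generalization we use the stable compression argument of Bousquet et al. (2020), as Montasser et al. (2021) do. At most $w$ training examples supply a reply. Since a scan stops at the first successful attack, any subsequence containing these examples produces the same run.

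Take $m$ divisible by $2w$, and split $S$ into $2w$ equal blocks. Then $g$ is the output on some $w$ blocks, and it is robustly correct on the other $m/2$ examples. For a fixed choice of blocks, those examples are independent of the output. Hence
$$\Pr[\mathrm R_{\mathcal U}(g;\mathcal D)>\varepsilon]\le\binom{2w}{w}(1-\varepsilon)^{m/2}\le4^w\exp(-\varepsilon m/2).$$
This is at most $\delta$ for the stated $m$. ∎

## C Proof of Lemma 4

Set $K=(w+1)^r$ and $J=5d$. Since $K^2\ge4^r\ge5r^2+1\ge Jr+1$, we have
$$JrK^3+1<K^5.\tag{1}$$

### C.1 Nesting copies of Separate

A *stack* consists of $r$ copies $C_1,\dots,C_r$ of Separate, each with its own private state. At each step it *displays* their pending queries $(A_1,\dots,A_r)$ and receives one reply.

- If the reply is an example $e\in A_1\cup\dots\cup A_r$, it is passed to the first copy $C_i$ with $e\in A_i$. Then $C_{i+1},\dots,C_r$ are restarted.
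- If the reply is $\bot$, it is passed to $C_r$. If $C_r$ halts, $\bot$ is also passed to $C_{r-1}$, and so on, until some $C_i$ receives $\bot$ and does not halt. Then $C_{i+1},\dots,C_r$ are restarted. If $C_1$ halts, the stack halts.

A display *pins* a tuple $(e_1,\dots,e_r)$ if $\bar e_i\in A_i$ for every $i$. A *$\bot$-step* is a step at which the stack receives $\bot$.

**Lemma 9.** Suppose all examples given to a stack lie in a single $h\in\mathcal H$. Then the stack halts within $K$ steps. If none of $e_1,\dots,e_r$ belongs to a set displayed at a $\bot$-step, then $(e_1,\dots,e_r)$ is pinned at some $\bot$-step.

**Proof.** Let $t_i$ count the replies that $C_i$ has received since it last started. By Lemma 8, $t_i\in\{0,\dots,w\}$ at the beginning of each step. Every step that does not halt the stack increases $(t_1,\dots,t_r)$ lexicographically. So there are at most $K$ steps.

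By Lemma 8, every completed run of $C_i$ has a query that received $\bot$ and contains $e_i$ or $\bar e_i$. That query was displayed at a $\bot$-step, so it contains $\bar e_i$.

Apply this to $C_1$, obtaining a step at which $C_1$ receives $\bot$ and $\bar e_1\in A_1$. A run of $C_2$ ends at this step, and the same $A_1$ was displayed throughout that run. Within that run, there is a step at which $C_2$ receives $\bot$ and $\bar e_2\in A_2$. A run of $C_3$ ends there, and the same $A_1,A_2$ were displayed throughout it. Continuing to $C_r$ gives the required step. ∎

### C.2 Following all labelings

Fix $h^*\in\mathcal H$ with $P\subseteq h^*$. The procedure maintains two global sets, distinct from the private states inside the stacks:

- $V$ is the set of hypotheses containing every example returned by an actual query to $P$.
- $Z$ is the complement of the union of the actual queries that returned $\bot$.

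Both sets only shrink, and always $h^*\in V$ and $P\subseteq Z$. **The whole procedure stops and outputs $Z$ as soon as $Z$ is $r$-realizable.** Subject to this rule, it runs $\mathrm{Narrow}_J(\emptyset)$, defined below. We call the elements of $V|_G$ *patterns*.

> **Algorithm 2: $\mathrm{Narrow}_j(G)$**, for a finite $G\subseteq\mathcal X$.
>
> If $j=0$, return. Otherwise set $G_0=G$ and give each pattern in $V|_{G_0}$ a new stack. For $t=1,\dots,K$:
>
> 1. Call $\mathrm{Narrow}_{j-1}(G_{t-1})$. Let $B_t=V|_{G_{t-1}}$ be the set of patterns that remain.
> 2. For each $b\in B_t$ whose stack has not halted, query $P$ on the union of its displayed sets. If an example is returned, assign it to $b$. Otherwise call $b$ *open*.
> 3. Set $G_t=G_{t-1}$. While some unrealizable tuple $(e_1,\dots,e_r)$ is pinned by the displays of at least $K^{J-j-1}$ open patterns, assign the tuple to those patterns and add its points to $G_t$. Those patterns are no longer open.
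> 4. Each $b'\in V|_{G_t}$ inherits a copy of the stack of its restriction $b\in B_t$. Unless that stack has halted, give it one reply:
>    - the example assigned to $b$ in step 2, if there is one;
>    - the first $\bar e_i$ that agrees with $b'$, if $b$ was assigned a tuple in step 3;
>    - $\bot$, if $b$ is still open.

The second reply in step 4 exists. Indeed, $b'$ is the restriction of a hypothesis, and no hypothesis contains all of an unrealizable tuple. The reply lies in a displayed set because the tuple is pinned. Each call has its own stacks, so recursive calls affect their caller only through $V$ and $Z$.

**Lemma 10.** Let $0\le j\le J$ and $|G|\le(J-j)rK^3$. If $\mathrm{Narrow}_j(G)$ returns without the whole procedure stopping, then at that time
$$\big|V|_G\big|<K^{J-j}.$$

**Proof.** We use induction on $j$. For $j=0$, the lemma of Sauer (1972) and (1) give
$$\big|V|_G\big|\le(|G|+1)^d<K^{5d}=K^J.$$

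Let $j\ge1$. We first check by induction on $t$ that $|G_t|\le|G|+trK^2$. The bound for $t-1$ gives $|G_{t-1}|\le(J-j+1)rK^3$. The lemma for $j-1$ then applies to step 1, so
$$|B_t|<K^{J-j+1}.\tag{2}$$
Each iteration of step 3 closes at least $K^{J-j-1}$ patterns. There are thus at most $K^2$ iterations, each adding at most $r$ points. This proves the bound for $t$.

Now consider $V$ and $Z$ when the call returns. The procedure has not stopped, so $Z$ contains an unrealizable tuple $\tau=(e_1,\dots,e_r)$, with repetitions allowed.

Take any $h\in V$, and follow the stack inherited along $h|_{G_0},h|_{G_1},\dots,h|_{G_K}$. Every example given to this stack lies in $h$. For those from step 2 this holds because $h\in V$, and for the others it holds by the choice in step 4. By Lemma 9, the stack halts within the $K$ rounds.

The stack receives $\bot$ only after an actual query on the union of its displayed sets returned $\bot$. Those sets are disjoint from $Z$, so they contain no $e_i$. By Lemma 9 again, there is a round $t$ in which $h|_{G_{t-1}}$ is still open after step 3 and pins $\tau$.

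Since step 3 terminated, each round has fewer than $K^{J-j-1}$ such patterns. Each of them determines its restriction to $G$. Summing over the $K$ rounds, $h|_G$ takes fewer than $K^{J-j}$ values. ∎

**Proof of Lemma 4.** If $\mathrm{Narrow}_J(\emptyset)$ returned without stopping, Lemma 10 would give $\big|V|_\emptyset\big|<1$. This contradicts $h^*\in V$. So the procedure outputs an $r$-realizable $Z\supseteq P$.

Let $q_j$ be the largest number of actual queries made during a call at level $j$. Then $q_0=0$, and (2) gives $q_j\le K(q_{j-1}+K^{J-j+1})$. Therefore
$$q_J\le\sum_{j=1}^JK^{2(J-j+1)}\le2K^{2J}=2(w+1)^{10dr}.\qquad∎$$

## D Auxiliary Lemmas and Proof of Theorem 3

Fix $\eta=1/50$. A *vote* is a finitely supported distribution $\pi$ on $\mathcal H$. Write
$$\ell(\pi,e)=\pi\{h:e\notin h\},\qquad\ell_{\mathcal U}(\pi,(x,y))=\sup_{z\in\mathcal U(x)}\ell(\pi,(z,y)),$$
with $\sup\emptyset=0$. The loss functions $e\mapsto\mathbf 1[e\notin h]$ form a class with VC dimension at most $d$ and Littlestone dimension at most $L$. We use the following known results.

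- **(F1)** For every finitely supported distribution $\nu$ on $\mathcal E$, some $O(d)$ elements of its support meet every set $\mathcal E\setminus h$, $h\in\mathcal H$, of mass above $\eta/2$ (Haussler and Welzl, 1987).
- **(F2)** If the rows of a $0/1$ payoff matrix have finite Littlestone dimension, then its inf-sup and sup-inf values over finitely supported mixed strategies are equal (Hanneke et al., 2021).
- **(F3)** There is an online learner that predicts with votes $\pi_t$ and, on any realizable sequence $e_1,e_2,\dots$, has $\ell(\pi_t,e_t)>\eta$ in at most $O(L)$ rounds (Hanneke et al., 2021).
- **(F4)** For any $e_1,\dots,e_s$ and independent uniform signs $\sigma_i$, we have $\mathbb E\max_{h\in\mathcal H}\sum_i\sigma_i\mathbf 1[e_i\notin h]=O(\sqrt{ds})$ (Vershynin, 2018, Section 8.3).
- **(F5)** Let $\hat\pi$ be the empirical distribution of $O(d^*+\log(1/\beta))$ independent draws from a vote $\pi$. With probability at least $1-\beta$, we have $|\ell(\hat\pi,e)-\ell(\pi,e)|\le\eta$ for all $e$ (Moran and Yehudayoff, 2016).

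An *$\alpha$-fitter* is a randomized procedure that takes a sample $S$ and outputs a member of $\mathcal H$. Its output law $\pi_S$ must be a vote, must not depend on the order of $S$, and must satisfy $\ell_{\mathcal U}(\pi_S,S_i)\le\alpha$ for every $i$. On the empty sample it returns a fixed hypothesis.

Let $\pi_S^{\rm bag}$ be its output law on a random subsequence that keeps each entry of $S$ independently with probability $1/2$. The following is the leave-one-out lemma of Hanneke and Shaeiri (2026), adapted to fitters.

**Lemma 11.** There is $k=O(d)$ such that, for every $\alpha$-fitter and every $S$, at most $k$ indices $i$ satisfy $\ell_{\mathcal U}(\pi^{\rm bag}_{S_{-i}},S_i)>\alpha+\eta$. Here $S_{-i}$ omits the $i$-th entry.

**Proof.** Let $B$ be the set of such indices. For $i\in B$, choose a labeled perturbation $e_i$ of $S_i$ with $\ell(\pi^{\rm bag}_{S_{-i}},e_i)>\alpha+\eta$.

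Let $S'$ be the random subsequence. Put $\sigma_i=+1$ if entry $i$ is omitted and $\sigma_i=-1$ otherwise. Given $\sigma_i=+1$, the mean of $\ell(\pi_{S'},e_i)$ exceeds $\alpha+\eta$. Given $\sigma_i=-1$, it is at most $\alpha$. Hence, by (F4),
$$\frac{\eta|B|}2\le\mathbb E\sum_{i\in B}\sigma_i\,\ell(\pi_{S'},e_i)\le\mathbb E\max_{h\in\mathcal H}\sum_{i\in B}\sigma_i\mathbf 1[e_i\notin h]=O\big(\sqrt{d|B|}\big).$$
So $|B|=O(d)$. ∎

**Lemma 12.** On samples of size at most $m$, where $m\ge2$, there are:

1. an $\eta$-fitter $F_0$ making $O(mQ)$ oracle calls;
2. a $5\eta$-fitter $F_1$ making $O((m+d\,d^*Q)\log m)$ oracle calls.

**Proof of part 1.** We give two ways to find a vote $\pi$ with $\ell(\pi,e)\le\eta$ for all $e\in P_S$.

The first runs the learner in (F3). It queries $\{e:\ell(\pi_t,e)>\eta\}$ and feeds the reply to the learner, until the reply is $\bot$. This takes $O(L)$ set queries.

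The second applies Lemma 4, with $r=O(d)$ at least the size in (F1). It finds an $r$-realizable $Z\supseteq P_S$ using $(w+1)^{O(d^2)}$ set queries. Let $\nu$ be any finitely supported distribution on $Z$. Some $h\in\mathcal H$ contains the elements given by (F1), so $\nu(\mathcal E\setminus h)\le\eta/2$. Now apply (F2) to the payoff $\mathbf 1[e\notin h]$ on $\mathcal H\times Z$. It gives a vote with $\ell(\pi,e)\le\eta$ for every $e\in Z$. Since $Z$ is known, choosing this vote needs no more queries.

The fitter $F_0$ shuffles $S$ uniformly, uses the method with the smaller query bound, and outputs a draw from $\pi$.

**Proof of part 2.** Give every entry of $S$ weight $1$. Repeat the following for $R=\lceil2\log_2(m)/\eta\rceil$ rounds.

1. Draw a sample $S'$ of $n_0=\lceil2k/\eta\rceil$ entries, independently according to the normalized weights.
2. Using $F_0$, make $O(d^*)$ independent draws from $\pi^{\rm bag}_{S'}$, enough for (F5) with $\beta=\eta/2$. Let $\hat\pi$ be their empirical distribution.
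3. *Mark* each entry with $\ell_{\mathcal U}(\hat\pi,S_i)>3\eta$, and double its weight.

Finally, output a draw from the vote $\hat\pi$ of a uniformly random round. The output law does not depend on the order of $S$.

Step 3 takes one call per entry, using the set query $\{e:\ell(\hat\pi,e)>3\eta\}$. Each round thus costs $O(m+d^*n_0Q)$ calls, as required.

Condition on the weights at the start of a round, and draw one more entry $S_i$ from them. By Lemma 11 and exchangeability of the $n_0+1$ draws,
$$\Pr\big[\ell_{\mathcal U}(\pi^{\rm bag}_{S'},S_i)>2\eta\big]\le\frac k{n_0+1}\le\frac\eta2.$$
Together with (F5), this shows that the expected marked fraction of the weight is at most $\eta$. The expected final total weight is therefore at most $m(1+\eta)^R$.

If entry $i$ is marked $c_i$ times, its final weight is $2^{c_i}$. Jensen's inequality gives
$$\mathbb E\,c_i\le\log_2m+R\log_2(1+\eta)\le2\eta R.$$
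So the output errs on any fixed perturbation of $S_i$ with probability at most $3\eta+\mathbb E\,c_i/R\le5\eta$. ∎

**Proof of Theorem 3.** Let $m=2n$. From now on, $\pi^{\rm bag}$ refers to $F_1$.

**The learner.** Consider the prefixes of lengths $n,\dots,2n-1$ of $S$ and of its reversal. Let $\bar\pi$ be the average of $\pi^{\rm bag}_{S'}$ over these $2n$ prefixes $S'$. One draw from $\bar\pi$ takes one run of $F_1$.

Let $\hat\pi$ be the empirical distribution of $O(d^*+\log(1/\delta))$ independent draws, enough for (F5) with $\beta=\delta/3$. Set $\hat h(z)=y$ if $\ell(\hat\pi,(z,y))\le8\eta$. Since $8\eta<1/2$, at most one label qualifies. If neither does, use any default label. Lemma 12 gives the stated number of calls.

**Robust generalization.** Call $(x,y)$ *bad* for a prefix $S'$ if $\ell_{\mathcal U}(\pi^{\rm bag}_{S'},(x,y))>6\eta$. For $n\le t<2n$, let $\xi_t$ indicate that $S_{t+1}$ is bad for $S_{1:t}$, and let $p_t=\mathbb E[\xi_t\mid S_{1:t}]$.

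Condition on the multiset of the first $t+1$ entries and on all later entries. This determines $\xi_{t'}$ for every $t'>t$. By Lemma 11 and exchangeability, the conditional probability that $\xi_t=1$ is at most $k/n$. Hence
$$\mathbb E\,2^{\sum_t\xi_t}\le(1+k/n)^n\le\exp(k).$$
In the forward direction, $\mathbb E[2^{-\xi_t}\mid S_{1:t}]=1-p_t/2\le\exp(-p_t/2)$. Hence
$$\mathbb E\Big[2^{-\sum_t\xi_t}\exp\Big(\tfrac12\sum_tp_t\Big)\Big]\le1.$$
By Cauchy–Schwarz, $\mathbb E\exp(\frac14\sum_tp_t)\le\exp(k/2)$. So with probability at least $1-\delta/3$,
$$\sum_tp_t\le2k+4\ln(3/\delta).$$

The same bound holds for the reversed sample. With probability at least $1-\delta$, both bounds and (F5) hold. By Markov's inequality, the $\mathcal D$-mass of the examples that are bad for more than an $\eta$ fraction of the prefixes is then at most
$$\frac{2k+4\ln(3/\delta)}{\eta n}.$$
This is at most $\varepsilon$ for a suitable $n=O((d+\log(1/\delta))/\varepsilon)$. Every other example has $\ell_{\mathcal U}(\bar\pi,\cdot)\le7\eta$, and hence $\ell_{\mathcal U}(\hat\pi,\cdot)\le8\eta$. So $\hat h$ is robustly correct on it, whatever the default labels are.

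**Interpolation.** Run Separate on $P_S$, and use its output $g$ for the default labels. Test $\hat h$ on each training example. If any test fails, output $g$ instead. This costs at most $m(w+2)$ further calls, and the resulting learner is interpolating.

It remains to check that all tests pass when (F5) holds. Each training example belongs to at least half of the prefixes, so it is passed to $F_1$ with probability at least $1/4$. Thus every $e\in P_S$ satisfies
$$\ell(\hat\pi,\bar e)\ge\ell(\bar\pi,\bar e)-\eta\ge\frac{1-5\eta}4-\eta>8\eta.$$
The wrong label therefore never qualifies on a training perturbation, and the default $g$ is correct there. ∎

## E Lower Bound Proofs

Fix distinct points $x_+,x_-$. Given a finite realizable list $P$, define
$$\mathcal U(x_\pm)=\{z:(z,\pm1)\in P\},$$
and let $\mathcal U(x)=\{x\}$ for all other $x$. The oracle returns the earliest suitable entry of the list.

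The distribution $\mathcal D$ is then robustly realizable. A predictor has robust risk below $1/2$ exactly when it contains $P$. A call $(f,(x_\pm,y))$ amounts to the set query $\{(z,\pm1):f(z)\ne y\}$, and calls at other points reveal nothing about $P$.

**Lemma 13.** Suppose a deterministic procedure outputs a predictor containing $P$ for every finite realizable list $P$, when set queries are answered by the earliest suitable entry. Then it makes at least $w$ queries on some list.

**Proof.** Suppose it always makes fewer than $w$ queries. We build $P$ while answering them, starting with $V=\mathcal H$ and $Z=\mathcal E$. We keep $V$ equal to the set of hypotheses containing $P$, and we keep $\mathrm{rk}(V,Z)\ge w-t$ after $t$ queries.

Before any query, the rank is $k+1$ for some $k\ge1$. Choose a $(k+1)$-web $W\cup\bigcup_{e\in W}W_e$ for $V$ inside $Z$. Answer the query $A$ as follows.

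- If $A$ meets the current list, return its earliest entry in $A$.
- Otherwise, if $A$ meets $W$, append some $e\in A\cap W$ to $P$, return it, and replace $V$ by $V_e$. The web $W_e$ shows that the new rank is at least $k$.
- Otherwise, return $\bot$ and replace $Z$ by $Z\setminus A$. The web $W$ shows that the new rank is at least $k$.

When the procedure stops, $Z$ still contains a $1$-web $\{e,\bar e\}$ for $V$. Append the member that the output does not contain. The list remains realizable.

Each entry was taken from the current $Z$, so it avoids all queries previously answered by $\bot$. Thus all replies agree with the final list, and the procedure fails on that list. ∎

**Proof of Theorem 5.** Fix the learner's coins and a sample from $\mathcal D$ containing both examples. An interpolating learner then becomes a procedure as in Lemma 13. ∎

**Proof of Theorem 6.** Let $e_1,\dots,e_L$ be the examples on a uniformly random path in a Littlestone tree of depth $L$. Independently, let $I$ be uniform on $\{1,\dots,L\}$, and take $P=(e_1,\dots,e_I)$.

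The sample and the learner's coins are independent of $P$, so we may fix them. After padding with empty queries, the learner makes exactly $T$ set queries.

For each $s\in\{0,1\}^T$, define a simulation that depends on the path but not on $I$. If $s_i=0$, answer the $i$-th query with $\bot$. If $s_i=1$, answer with the first example of the whole path that lies in the query, revealing the path only as far as necessary. Abandon the simulation if there is no such example, or if the learner does not produce an output.

For a completed simulation, let $\tau_s$ be the number of edges revealed and $f_s$ the output. Let $N_s$ count the consecutive examples $e_{\tau_s+1},e_{\tau_s+2},\dots$ that lie in $f_s$. For an abandoned simulation, put $N_s=0$. The unrevealed labels are independent fair coins, and each point of the tree is determined by the labels above it. So $\Pr[N_s\ge a]\le2^{-a}$ for every integer $a\ge1$, and $\mathbb EN_s\le1$.

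The actual run coincides with the simulation whose string $s$ records its nonempty replies. If the run succeeds, then $\tau_s\le I\le\tau_s+N_s$. Since $I$ is independent of the path,
$$\frac12\le\Pr[\text{success}]\le\sum_{s\in\{0,1\}^T}\frac{\mathbb EN_s+1}L\le\frac{2^{T+1}}L.$$
Hence $T\ge\log_2L-2$. ∎

**Remark.** These perturbation sets need not satisfy $x\in\mathcal U(x)$. To enforce this, start the list with one positive and one negative example, and use their points as $x_+$ and $x_-$. In Theorem 5, choose them successively from the sets $W$. In Theorem 6, take them as the first two edges of the path. The bounds become $w-2$ and $\log_2(L-2)-2$, for $w\ge3$ and $L\ge3$ respectively.
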